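# Committing to Lotteries Makes the Average Reward of Logit Users Learnable from One Choice Each

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When users have different rewards, one pairwise comparison per user does not identify the response with the highest average reward. We show that this obstruction disappears when the learner has the commitment power of a Stackelberg leader. She only needs to announce a *stake*: the probability with which the user's choice will be honored. We assume that users have rewards in $[0,1]$ and choose by a logit rule on expected reward, with a known common parameter $\eta$. The population is otherwise arbitrary, and each user makes one binary choice.

For $K$ responses, $T\ge K$ users and every set of allowed stakes, we characterize the minimax regret up to an absolute constant. For a fixed set, it is sublinear exactly when the set is infinite. For stakes in $[\lambda_0,1]$, its exponent is given by a ratio of elliptic integrals. For unrestricted stakes and $\eta\ge1$, it is $\Theta(\sqrt{KT}\log(eT/K))$, uniformly in $\eta$. In this last setting we also treat prompts and KL regularization with coefficient $\beta$. If the average reward lies in a finite class $\mathcal R$ whose reward differences have eluder dimension $d$, we obtain regret $\tilde O(\min\{\sqrt{dT\log|\mathcal R|},\,1+d\log|\mathcal R|/\beta\})$.

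## 1 INTRODUCTION

In a quantal Stackelberg game, a leader commits to a randomized policy, and a follower responds by a logit rule on his expected reward (Chen et al., 2023). The leader sees his actions but not his rewards. Our starting point, which we call the source paper (Anonymous, n.d.), studies these games under general function approximation and applies its method to reinforcement learning from human feedback (RLHF). Its RLHF regret bound is of order $(\log|\mathcal R|+d\kappa e^{2/\beta})\sqrt T$ for fixed $\eta$, where $d$ is a decoupling coefficient and $\kappa$ is a density ratio.

That bound concerns a single reward function. In practice, feedback comes from many people, and the natural target is their average reward. Comparisons cannot identify this target, because the logit curve saturates and understates strong preferences. Gölz et al. (2025) show that, with one comparison per user, every method can lose a factor $(\frac12+o(1))\eta$ in average reward, even with unlimited data.

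The Stackelberg formulation offers a power that RLHF, including the source paper's version, leaves unused. The leader may commit to a lottery over responses for each action of the follower. We ask:

*How much commitment is needed to learn the best policy for an arbitrary population, and at what rate?*

Simple lotteries suffice. The leader shows two responses and a number $\lambda\in(0,1]$, the stake. With probability $\lambda$ the user receives the response he picks, and otherwise a fair coin decides. Ordinary RLHF has $\lambda=1$. For logit users with known $\eta$, our contributions are as follows.

- **A characterization.** For one prompt and no regularization, Theorem 1 determines the minimax regret for every set of allowed stakes, up to an absolute constant.
- **Exact rates.** Theorem 2 evaluates this characterization, as summarized below.
- **Function approximation.** With unrestricted stakes and $\eta\ge1$, Theorem 3 gives polylogarithmic KL-regularized regret for finite classes of small eluder dimension. Only the average reward must be realizable. The bound contains no $\kappa$, no $e^{2/\beta}$ and no $\eta$.
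- **Markov games.** Proposition 1 extracts nearly unbiased per-step rewards from a population of farsighted followers.

| Allowed stakes | Minimax regret |
|---|---|
| A fixed finite set, such as $\{1\}$ | $\Theta(T)$ |
| One stake, tuned to $K$ and $T$ ($\eta\ge1$) | $\Theta(K^{1/3}T^{2/3})$ |
| $[\lambda_0,1]$ with $0<\lambda_0<1$ | $T(K/T)^{\alpha/2+o(1)}$, with $\alpha\in(0,1)$ given by (4.1) |
| All stakes, or all pairs of lotteries ($\eta\ge1$) | $\Theta(\sqrt{KT}\log(eT/K))$ |

A learner who observes each user's numerical reward for the response she serves has minimax regret $\Theta(\sqrt{KT})$ (Audibert and Bubeck, 2009). With full commitment, replacing that number by a binary choice therefore costs exactly one logarithm.

### 1.1 RELATED WORK

**Learning in Stackelberg games.** Wu et al. (2022) observed that logit responses to commitments reveal a follower's cardinal utilities. Chen et al. (2023), the source paper and Zhang (2026) give regret bounds for learning quantal Stackelberg equilibria. These works learn one follower from many of his choices.

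**Heterogeneous preferences.** Siththaranjan et al. (2024) relate standard RLHF to the Borda count, and Gölz et al. (2025) prove the lower bound quoted above. The closest positive results use repeated comparisons by the same user (Aiyer and Shao, 2026), response times (Echenique et al., 2026), or assumptions on the shape of the population (Aouad et al., 2025). We use commitment instead. This changes the query, so our results do not contradict the impossibility theorems.

The identification idea has a predecessor in econometrics. Fox et al. (2012) recover the moments of a random-coefficients logit model from derivatives at zero covariates. Our contribution is to implement this idea by commitment and to find the optimal regret for every set of stakes.

**KL-regularized RLHF.** The source paper's analysis builds on Cen et al. (2024). Logarithmic regret is known for reward feedback (Zhao et al., 2025), for a single reward learned from preferences (Wu et al., 2026), and for Nash objectives (Nan et al., 2026). None of these recovers the average reward of a population from choices.

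**Techniques.** The duality between linear estimators and hard instances follows Donoho and Liu (1991). Polyanskiy and Wu (2019) also evaluate such duals by complex analysis. Running two bandit learners against each other is the sparring method of Ailon et al. (2014). Our confidence-set argument follows Russo and Van Roy (2013).

## 2 PRELIMINARIES

**The game.** Let $\mathcal Y$ be a set of $K$ responses. In round $t$, a prompt $x_t$ and a reward vector $r_t\in[0,1]^{\mathcal Y}$ are drawn from an unknown joint distribution $\mathcal D$, independently of the past. The leader sees $x_t$ and announces two lotteries $p_+^t,p_-^t$ over $\mathcal Y$.

The user picks $b_t\in\{+1,-1\}$ with probability proportional to $\exp(\eta\langle p^t_{b},r_t\rangle)$ and receives a response drawn from the chosen lottery. The leader knows $\eta$ and observes $b_t$. She never observes $r_t$, and the user does not return. Dropping the index $t$,
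$$\mathbb E[b\mid r]=\tanh\big(\tfrac\eta2\langle p_+-p_-,r\rangle\big).\tag{2.1}$$

**Stakes.** A *comparison of $(y,y')$ at stake $\lambda$* is the pair $p_\pm=\frac{1\pm\lambda}2\delta_y+\frac{1\mp\lambda}2\delta_{y'}$. For this pair,
$$\mathbb E[b\mid r]=\tau_\lambda\big(r(y)-r(y')\big),\qquad \tau_\lambda(z):=\tanh(\eta\lambda z/2).$$
For a nonempty set $\Lambda\subseteq(0,1]$, a *$\Lambda$-learner* is a randomized adaptive algorithm that uses only comparisons with stakes in $\Lambda$.

**Regret.** The average reward is $R^*(x,y)=\mathbb E[r(y)\mid x]$. Given $\beta\ge0$ and a reference policy $\pi_{\rm ref}$ with full support, let
$$J_\beta(\pi)=\mathbb E_x\big[\langle\pi(\cdot|x),R^*(x,\cdot)\rangle-\beta\,\mathrm{KL}(\pi(\cdot|x)\,\|\,\pi_{\rm ref}(\cdot|x))\big].$$
As in the source paper, both responses count. The deployed policy $\pi^t(\cdot|x)$ is the expectation of $(p_+^t+p_-^t)/2$ given the past and $x_t=x$, and
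$$\mathrm{Reg}_\beta(T)=\mathbb E\sum_{t=1}^T\Big(\max_\pi J_\beta(\pi)-J_\beta(\pi^t)\Big).$$
Each user favors the lottery that is better for him. Hence our upper bounds for $\beta=0$ also hold for the rewards that users actually receive.

For a single prompt and $\beta=0$, let $\mathrm{Reg}^\star_\Lambda(K,T)$ be the infimum over $\Lambda$-learners of $\sup_{\mathcal D}\mathrm{Reg}_0(T)$.

## 3 ALGORITHMS

**From a choice to a score.** A *rule* $w$ on $\Lambda$ is a finite list of pairs $(\lambda_k,w_k)\in\Lambda\times\mathbb R$. Its size and bias are
$$L(w)=\sum_k|w_k|,\qquad \gamma(w)=\max_{z\in[0,1]}\Big|z-\sum_kw_k\tau_{\lambda_k}(z)\Big|.$$
To *query $(y,y')$ with $w$*, draw $k$ with probability $|w_k|/L(w)$, announce the comparison at stake $\lambda_k$, and record the score $Z=L(w)\,\mathrm{sgn}(w_k)\,b$. Since $\tau_\lambda$ is odd, every individual user satisfies
$$|Z|=L(w),\qquad \big|\mathbb E[Z\mid r]-(r(y)-r(y'))\big|\le\gamma(w).\tag{3.1}$$
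The best trade-off between size and bias is
$$\omega_\Lambda(\epsilon)=\inf_w\{\epsilon L(w)+\gamma(w)\}.\tag{3.2}$$
The empty rule shows that $\omega_\Lambda\le1$.

For $\eta\ge1$ and $n\ge1$, define the explicit rule $w^{(n)}$ by
$$\theta_k=\frac{(2k-1)\pi}{2n},\qquad \lambda_k=\frac{\sin\theta_k}{\eta},\qquad w_k=\frac{(-1)^{k+1}}{n\sin^2(\theta_k/2)},\qquad k\in[n].\tag{3.3}$$
By Lemma 4, it has size $2n$ and bias at most $2n2^{-n}$.

**Algorithm 1 (one prompt).** Fix a rule $w$ of size $L>0$, and start two copies of the bandit algorithm of Lemma 2. In each round:

1. The copies independently propose $y_t$ and $y_t'$.
2. Query $(y_t,y'_t)$ with $w$ to obtain $Z_t$.
3. Give the first copy the loss $(1-Z_t/L)/2$ and the second the loss $(1+Z_t/L)/2$.

For the second algorithm, let $\mathcal R$ be a finite class of $[0,1]$-valued reward functions. For $\zeta=(x,y,y')$, write $\Delta_R(\zeta)=R(x,y)-R(x,y')$. Let $\pi_R$ be the optimal policy for reward $R$. Thus $\pi_R\propto\pi_{\rm ref}e^{R/\beta}$ if $\beta>0$, and $\pi_R$ is a fixed greedy policy if $\beta=0$. Define
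$$W_x(R,R')=\big\langle\pi_R(\cdot|x)-\pi_{R'}(\cdot|x),\,R(x,\cdot)-R'(x,\cdot)\big\rangle.$$

**Algorithm 2 (function approximation).** Set $n=\lceil\log_2T\rceil$, $L=2n$ and $\iota=8L^2\log(T|\mathcal R|)$. In round $t$:

1. Form $\ell_t(R)=\sum_{s<t}(Z_s-\Delta_R(\zeta_s))^2$ and $\mathcal R_t=\{R\in\mathcal R:\ell_t(R)\le\min_{\mathcal R}\ell_t+\iota\}$.
2. Observe $x_t$, and choose $R_t,R_t'\in\mathcal R_t$ to maximize $W_{x_t}$.
3. Draw $y_t,y_t'$ independently from $\pi^t(\cdot|x_t)=\frac12(\pi_{R_t}+\pi_{R'_t})(\cdot|x_t)$.
4. Query them with $w^{(n)}$ to obtain $Z_t$, and set $\zeta_t=(x_t,y_t,y_t')$.

## 4 MAIN RESULTS

### 4.1 MINIMAX REGRET

**Theorem 1.** *For every $\eta>0$, every nonempty $\Lambda\subseteq(0,1]$ and all $T\ge K\ge2$,*
$$\frac1{24}\,T\,\omega_\Lambda\big(\sqrt{K/T}\big)\le\mathrm{Reg}^\star_\Lambda(K,T)\le6\,T\,\omega_\Lambda\big(\sqrt{K/T}\big).$$
*The lower bound for $\Lambda=(0,1]$ also holds for learners that may announce arbitrary pairs of lotteries.*

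**Theorem 2.** *Let $T\ge K\ge2$.*

*(i) Fix $\eta$, $\Lambda$ and $K$. Then $\mathrm{Reg}^\star_\Lambda(K,T)$ is $\Theta(T)$ if $\Lambda$ is finite, and $o(T)$ if $\Lambda$ is infinite.*

*(ii) If $\eta\ge1$, then $\inf_{\lambda}\mathrm{Reg}^\star_{\{\lambda\}}(K,T)=\Theta(K^{1/3}T^{2/3})$, with absolute constants.*

*(iii) Fix $\eta>0$ and $0<\lambda_0<1$. Put $u_0=(\eta\lambda_0/\pi)^2$, $u_1=(\eta/\pi)^2$ and*
$$\Psi(u)=\int_{-1}^u\frac{ds}{\sqrt{(1+s)(u_0-s)(u_1-s)}},\qquad\alpha=\frac{\Psi(0)}{\Psi(u_0)}\in(0,1).\tag{4.1}$$
*Then $\mathrm{Reg}^\star_{[\lambda_0,1]}(K,T)=T(K/T)^{\alpha/2+o(1)}$ as $T/K\to\infty$.*

*(iv) If $\eta\ge1$, then $\mathrm{Reg}^\star_{(0,1]}(K,T)=\Theta(\sqrt{KT}\log(eT/K))$, with absolute constants. Algorithm 1 attains this rate with a rule of the form (3.3). Arbitrary pairs of lotteries do not improve it.*

Part (ii) shows the limit of the obvious approach, which lowers the stake until the logit curve is nearly linear. Part (iii) shows that small stakes are not needed for sublinear regret. For example, stakes between $0.9$ and $1$ already give a polynomial rate.

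**Remark 1.** The rule (3.3) uses only three properties of $\tanh$: it is odd, it has slope one at zero, and its Taylor coefficients have absolute sum at most $2$. The upper bounds in Theorems 2(iv) and 3 therefore survive if each user has his own unknown analytic link with these properties. Also, a user with rationality $\eta'\le\eta$ behaves like one with reward $(\eta'/\eta)r$. If rationalities differ, our results apply to these rescaled rewards.

### 4.2 GENERAL FUNCTION APPROXIMATION

We use the eluder dimension in the form of Zhao et al. (2025), applied to reward differences. Let $d\ge1$ be such that every sequence $\zeta_1,\dots,\zeta_T$ satisfies
$$\sum_{t=1}^T\min\Big\{1,\max_{R,R'\in\mathcal R}\frac{(\Delta_R-\Delta_{R'})(\zeta_t)^2}{1+\sum_{s<t}(\Delta_R-\Delta_{R'})(\zeta_s)^2}\Big\}\le d.\tag{4.2}$$
For linear rewards with features and parameters in the unit ball of $\mathbb R^p$, the elliptical potential lemma gives $d=O(p\log T)$.

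**Theorem 3.** *Let $\eta\ge1$, $\beta\ge0$ and $T\ge2$. Suppose that $R^*\in\mathcal R$ and that (4.2) holds. Then Algorithm 2 satisfies*
$$\mathrm{Reg}_\beta(T)\le2+\min\Big\{\sqrt{2T\Gamma},\,\frac\Gamma\beta\Big\},\qquad\Gamma=17\iota d+4=O\big(d\log^2T\cdot\log(T|\mathcal R|)\big).$$

Individual rewards need not lie in $\mathcal R$. Compared with the source paper's RLHF theorem, this bound allows an arbitrary population, removes $\kappa e^{2/\beta}$, and gives a fast rate when $\beta>0$. In exchange, it uses stakes, and it assumes (4.2) in place of a bound on the decoupling coefficient.

### 4.3 MARKOV STACKELBERG GAMES

Consider a finite episodic MDP with horizon $H$ and a fixed initial state. Each episode has a fresh user, who has rewards $r_h(s,a)\in[0,1]$ and knows the common transition kernel. At each step he picks $b_h\in\{+1,-1\}$, and the leader acts as her commitment prescribes. The user is farsighted in the sense of Chen et al. (2023), so his logit rule is applied to his undiscounted entropy-regularized action values.

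Fix a Markov baseline policy $\pi^0$. Let $A^0_h$ be its advantage function for the average reward.

**Proposition 1.** *Let $\eta\ge1$. For every Markov policy $\pi$ and every $n$, there is a commitment, using displayed random draws and one bit of memory, with the following property. On an observable event of probability at least $1/2$, the trajectory has the law induced by $\pi$, and the leader obtains scores $Y_1,\dots,Y_H$ with*
$$|Y_h|\le4Hn,\qquad\big|\mathbb E[Y_h\mid\text{trajectory, event}]-A_h^0(s_h,a_h)\big|\le4Hn2^{-n}.$$

By the performance difference identity, $\mathbb E^\pi\sum_hA^0_h$ is the average value of $\pi$ minus that of $\pi^0$. The scores therefore estimate per-step rewards that rank policies correctly.

## 5 CONCLUSION

Under the quantal response model, the set of stakes to which the leader can commit determines whether the average reward can be optimized, and how fast.

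The results rely on that model's behavioral assumption: users evaluate lotteries by expected reward, and their noise does not shrink with the stake. We have not tested this on human annotators. Algorithm 2 is not computationally efficient in general, and we do not claim that its logarithmic factors are optimal. Proposition 1 is a feedback reduction, and we do not prove a minimax rate for Markov games.

## A TECHNICAL LEMMAS

The first two lemmas are known.

**Lemma 1** (Martingale exponential inequality; Lemma 2 of the source paper). *Let $X_1,\dots,X_T$ be bounded and adapted to $\{\mathcal F_s\}$. With probability at least $1-\delta$, for all $t\le T$,*
$$\sum_{s\le t}X_s\le\sum_{s\le t}\log\mathbb E[e^{X_s}\mid\mathcal F_{s-1}]+\log(1/\delta).$$

**Lemma 2** (Audibert and Bubeck, 2009; Audibert et al., 2014). *There is a $K$-armed bandit algorithm with the following guarantee. Suppose that, given the past, the loss vector $l_t\in[0,1]^K$ is independent of the algorithm's draw $y_t$. Then every fixed arm $y$ satisfies $\mathbb E\sum_{t\le T}(l_t(y_t)-l_t(y))\le2\sqrt{2KT}$.*

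Call a signed measure $\mu$ on $[0,1]$ *$\epsilon$-hidden* if its total variation satisfies $\|\mu\|\le1$ and $|\int\tau_\lambda\,d\mu|\le\epsilon$ for all $\lambda\in\Lambda$.

**Lemma 3** (Duality). *For $\epsilon\ge0$, we have $\omega_\Lambda(\epsilon)=\max\{\int z\,d\mu(z):\mu\text{ is }\epsilon\text{-hidden}\}$.*

*Proof.* Every $\epsilon$-hidden $\mu$ and every rule $w$ satisfy $\int z\,d\mu\le\epsilon L(w)+\gamma(w)$. For the converse, define a seminorm on $C[0,1]$ by
$$N(f)=\inf_w\Big\{\epsilon L(w)+\Big\|f-\sum_kw_k\tau_{\lambda_k}\Big\|_\infty\Big\}.$$
By Hahn–Banach, some linear functional is bounded in absolute value by $N$ and takes the value $N(\mathrm{id})=\omega_\Lambda(\epsilon)$ at the identity function. Since $N(f)\le\|f\|_\infty$, this functional is a signed measure of total variation at most one. Since $N(\tau_\lambda)\le\epsilon$ for $\lambda\in\Lambda$, the measure is $\epsilon$-hidden. □

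**Lemma 4** (The explicit rule). *For $\eta\ge1$, the list (3.3) is a rule on $(0,1]$ with $L=2n$ and $\gamma\le2n2^{-n}$.*

*Proof.* The stakes lie in $(0,1]$ because $0<\theta_k<\pi$. M. Riesz's interpolation formula (Zygmund, 1959, Chapter X) says that every trigonometric polynomial $S$ of degree at most $n$ satisfies
$$S'(0)=\frac1{4n}\sum_{k=1}^{2n}\frac{(-1)^{k+1}S(\theta_k)}{\sin^2(\theta_k/2)}.$$
For odd $S$, the terms $k$ and $2n+1-k$ agree, so $2S'(0)=\sum_{k\le n}w_kS(\theta_k)$. Taking $S(\theta)=\sin n\theta$ gives $L=2n$.

Let $P$ be the Taylor polynomial of $\tanh$ of degree $n$. Taking $S(\theta)=P(\frac z2\sin\theta)$ gives $z=\sum_kw_kP(\frac z2\sin\theta_k)$. The Taylor coefficients of $\tanh$ have absolute sum $\tan1<2$, so $|\tanh-P|\le2^{-n}$ on $[-\frac12,\frac12]$. Since $\tau_{\lambda_k}(z)=\tanh(\frac z2\sin\theta_k)$, the bias is at most $L2^{-n}$. □

**Lemma 5** (Two expansions). *Let $\psi(t)=t/(1+t^2)$, and let $\mathsf m$ be the Möbius function. For real $t$, with sums over odd positive integers,*
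$$\tanh\frac{\pi t}2=\frac4\pi\sum_{k\text{ odd}}\frac{\psi(t/k)}k,\qquad\psi(t)=\frac\pi4\sum_{j\text{ odd}}\frac{\mathsf m(j)}j\tanh\frac{\pi t}{2j}.\tag{A.1}$$
*Moreover, $\sum_{j\text{ odd}}\mathsf m(j)/j^2=8/\pi^2$.*

*Proof.* The first identity is the partial fraction expansion of $\tanh$. Substituting it into the right side of the second gives $\sum_{j,k}\mathsf m(j)\psi(t/jk)/(jk)$. The terms are bounded by $|t|/(jk)^2$, so we may group them by the product $jk$. Since $\sum_{j\mid i}\mathsf m(j)=0$ for $i>1$, only $\psi(t)$ remains. For the last claim, divide the second identity by $t$ and let $t\to0$. □

**Lemma 6** (A hidden measure with large mean). *For every $\eta>0$ and $0<\epsilon\le1$, we have $\omega_{(0,1]}(\epsilon)\ge\frac1{17}\epsilon\log(e/\epsilon)$.*

*Proof.* Let $m=1+\lfloor\log_8(1/\epsilon)\rfloor$. Put $z_j=j/m$ for $j\in[m]$, and $M=\sum_jz_j=(m+1)/2$. Define
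$$\phi(t)=\sum_{j=1}^m\arctan(z_jt),\qquad g(t)=\frac{\sin^2\phi(t)}{Mt}.$$
Then $g$ is odd, $g'(0)=M$, and
$$0\le g(t)\le\min\{Mt,\,1/(Mt)\}\qquad(t>0).\tag{A.2}$$

We first expand $g$ in partial fractions. Let
$$B(t)=e^{2i\phi(t)}=\prod_j\frac{1+iz_jt}{1-iz_jt},\qquad\text{so that}\qquad\sin^2\phi(t)=\tfrac12-\tfrac14\big(B(t)+B(-t)\big).$$
Thus $g$ is rational, vanishes at infinity, and has only simple poles, at $\pm i/z_j$. Matching residues at $-i/z_j$ and using oddness gives
$$g(t)=\sum_jc_j\psi(z_jt),\qquad c_j=\frac{z_j}M\prod_{l\in[m],\,l\ne j}\frac{j+l}{j-l}.$$
The product has absolute value $\frac12\binom{m+j}j\binom mj\le\frac124^m\binom mj$. Hence $\sum_j|c_j|\le8^m/2$. Also $\sum_jc_jz_j=g'(0)=M$.

Next, for $t>0$ and $u=Mt$,
$$\Big|\sum_jc_j\tanh\frac{\pi tz_j}2\Big|\overset{(a)}=\frac4\pi\sum_{k\text{ odd}}\frac{g(t/k)}k\overset{(b)}\le\frac4\pi\Big(\sum_{1\le k\le u}\frac1u+\sum_{k>u}\frac u{k^2}\Big)\overset{(c)}\le\frac{12}\pi<4,$$
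where (a) uses (A.1), (b) uses (A.2), and (c) uses $\sum_{k\ge k_0}k^{-2}\le2/k_0$.

Set $\mu=\frac\epsilon4\sum_jc_j\delta_{z_j}$. Then $\|\mu\|\le\epsilon8^{m-1}\le1$, and the last display with $t=\eta\lambda/\pi$ shows that $\mu$ is $\epsilon$-hidden. Finally,
$$\int z\,d\mu=\frac{\epsilon(m+1)}8\ge\frac\epsilon8\big(1+\log_8(1/\epsilon)\big)\ge\frac\epsilon{17}\log(e/\epsilon).$$
Lemma 3 completes the proof. □

**Lemma 7** (Harmonic measure). *In the notation of (4.1), view $E_0=[-\infty,-1]$ and $E_1=[u_0,u_1]$ as subsets of the Riemann sphere. There is a continuous function $h$ on the sphere that equals $0$ on $E_0$ and $1$ on $E_1$, is harmonic with values in $(0,1)$ elsewhere, and has $h(0)=\alpha$.*

*Proof.* By the Schwarz–Christoffel formula, $\Psi$ extends to a homeomorphism from the closed upper half-plane, including $\infty$, onto a rectangle. It is conformal in the interior. The bottom, right, top and left sides are the images of $[-1,u_0]$, $E_1$, $[u_1,\infty]$ and $E_0$, respectively.

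Set $h=\mathrm{Re}\,\Psi/\Psi(u_0)$, and extend it by $h(\bar u)=h(u)$. Since $\mathrm{Im}\,\Psi$ is constant on each of $(-1,u_0)$ and $(u_1,\infty)$, Schwarz reflection shows that $h$ is harmonic across these intervals. The stated values can be read off the rectangle. □

**Lemma 8** (Suboptimality and width). *Fix a prompt and suppress it. Let $\mathrm{gap}(\pi)$ be the regularized suboptimality of $\pi$ under $R^*$. Then $\mathrm{gap}(\pi_R)\le W(R,R^*)\le2$.*

*Moreover, let $D=\Delta_R-\Delta_{R'}$, and let $v=\mathbb E\,D(y,y')^2$ for independent $y,y'\sim\frac12(\pi_R+\pi_{R'})$. Then $W(R,R')\le\min\{\sqrt{2v},\,v/\beta\}$, where the second term is omitted if $\beta=0$.*

*Proof.* Add to $\mathrm{gap}(\pi_R)$ the suboptimality of $\pi_{R^*}$ under $R$, which is nonnegative. The KL terms cancel, and the sum is $W(R,R^*)$. This is at most $2$ because rewards lie in $[0,1]$.

Let $P(y,y')=\pi_R(y)\pi_{R'}(y')$. Then $W(R,R')=\mathbb E_PD$. Since $D^2$ is symmetric, $\mathbb E_PD^2\le2v$. Cauchy–Schwarz gives the first bound.

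If $\beta>0$, then $P(y,y')/P(y',y)=e^{D(y,y')/\beta}$, and so
$$P(y,y')-P(y',y)=\big(P(y,y')+P(y',y)\big)\tanh\frac{D(y,y')}{2\beta}.$$
Multiply by $D(y,y')/2$ and sum over $y,y'$. As $D$ is antisymmetric, this gives
$$\mathbb E_PD=\mathbb E_P\Big[D\tanh\frac D{2\beta}\Big]\le\frac{\mathbb E_PD^2}{2\beta}\le\frac v\beta.\qquad\square$$

**Lemma 9** (Confidence sets). *Under the assumptions of Theorem 3, with probability at least $1-1/T$, the following hold for all $t$: $R^*\in\mathcal R_t$, and $\sum_{s<t}(\Delta_R-\Delta_{R'})(\zeta_s)^2\le16\iota$ for all $R,R'\in\mathcal R_t$.*

*Proof.* Let $\mathcal F_{s-1}$ contain the first $s-1$ rounds and $\zeta_s$. Given $x_s$, the vector $r_s$ is independent of the past and of the leader's draws. By (3.1) and Lemma 4,
$$Z_s=\Delta_{R^*}(\zeta_s)+\gamma_s+\xi_s,\qquad|\gamma_s|\le L/T,$$
where $\xi_s=Z_s-\mathbb E[Z_s\mid\mathcal F_{s-1}]$ has conditional range at most $2L$.

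Fix $R$, and let $e_s=(\Delta_R-\Delta_{R^*})(\zeta_s)\in[-2,2]$. Apply Lemma 1 and Hoeffding's lemma to $X_s=e_s\xi_s/(2L^2)$, and take a union bound over $\mathcal R$. With probability at least $1-1/T$, for all $R$ and $t$,
$$\sum_{s<t}e_s\xi_s\le\frac14\sum_{s<t}e_s^2+2L^2\log(T|\mathcal R|).$$
On this event,
$$\ell_t(R)-\ell_t(R^*)=\sum_{s<t}\big(e_s^2-2e_s\xi_s-2e_s\gamma_s\big)\ge\frac12\sum_{s<t}e_s^2-\frac\iota2-4L\ge\frac12\sum_{s<t}e_s^2-\iota.$$
Hence $R^*\in\mathcal R_t$, and every $R\in\mathcal R_t$ has $\sum_{s<t}e_s^2\le4\iota$. The triangle inequality gives the bound for pairs. □

## B PROOF OF THEOREM 1

**Upper bound.** Fix a rule with size $L$ and bias $\gamma$. By (3.2), it suffices to achieve regret $6T(L\sqrt{K/T}+\gamma)$. If $L=0$, then $\gamma=1$ and there is nothing to prove. Otherwise, run Algorithm 1.

In round $t$, draw $r_t$, the stake index, $y_t'$, and a uniform variable that generates the user's choice. These determine the score $Z_t(y)$ that would result from each possible proposal $y$ of the first copy. Given the past, the loss vector $l_t(y)=(1-Z_t(y)/L)/2$ is independent of $y_t$. For an optimal response $y^*$,
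$$\mathbb E\sum_t\big(R^*(y^*)-R^*(y_t)\big)\overset{(a)}\le2L\,\mathbb E\sum_t\big(l_t(y_t)-l_t(y^*)\big)+2\gamma T\overset{(b)}\le4L\sqrt{2KT}+2\gamma T,$$
where (a) applies (3.1) to both $y_t$ and $y^*$, and (b) is Lemma 2. The same bound holds for $y_t'$. The regret is the average of the two left sides, and $4\sqrt2<6$.

**Lower bound.** Let $\epsilon=\frac13\sqrt{K/T}$. By Lemma 3 and (3.2), there is an $\epsilon$-hidden $\mu$ with
$$\Delta:=\int z\,d\mu=\omega_\Lambda(\epsilon)\ge\tfrac13\omega_\Lambda\big(\sqrt{K/T}\big).$$
Write $d\mu=\sigma\,d|\mu|$ with $\sigma(z)\in\{-1,+1\}$.

We construct populations $\mathcal D_0,\dots,\mathcal D_K$. In each, a user has an intensity $z\sim|\mu|+(1-\|\mu\|)\delta_0$, a sign vector $\xi\in\{-1,+1\}^K$, and rewards $r(y)=(1+z\xi_y)/2$. Under $\mathcal D_0$, the vector $\xi$ is uniform and independent of $z$. Under $\mathcal D_i$, its conditional density with respect to the uniform law is $1+\sigma(z)\xi_i$. Thus, under $\mathcal D_i$, response $i$ has average reward $(1+\Delta)/2$ and all others have average reward $1/2$.

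Consider an announced pair with $v=p_+-p_-$. The entries of $v$ sum to zero, so $\langle v,r\rangle=z\langle v,\xi\rangle/2$. Let $G(\lambda)=\int\tau_\lambda\,d\mu$, an odd function of $\lambda\in\mathbb R$. By (2.1) and the symmetry $\xi\mapsto-\xi$, the mean of $b$ is zero under $\mathcal D_0$. Under $\mathcal D_i$, it is
$$g_i(v)=\mathbb E_{\xi\text{ uniform}}\big[\xi_i\,G(\langle v,\xi\rangle/2)\big].$$

For a comparison at stake $\lambda\in\Lambda$, the argument of $G$ lies in $\{0,\pm\lambda\}$, so $|G|\le\epsilon$ there. For an arbitrary pair of lotteries, the argument lies in $[-1,1]$, so the same holds when $\Lambda=(0,1]$. The functions $\xi_1,\dots,\xi_K$ are orthonormal, and Bessel's inequality gives
$$\sum_{i=1}^Kg_i(v)^2\le\epsilon^2.\tag{B.1}$$

Let $\mathbb P_i$ be the law of the leader's history under $\mathcal D_i$. Given the announced pair and $b$, the delivered response has the same law in every population. Therefore
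$$\sum_{i=1}^K\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\overset{(a)}=\mathbb E_0\sum_{t,i}-\tfrac12\log\big(1-g_i(v_t)^2\big)\overset{(b)}\le T\epsilon^2,$$
where (a) is the chain rule, and (b) uses (B.1) and $-\log(1-u)\le2u$ on $[0,\frac12]$.

Let $N_i=\frac1{2T}\sum_t(p_+^t(i)+p_-^t(i))$. These numbers lie in $[0,1]$ and sum to one. By Pinsker's and Jensen's inequalities,
$$\frac1K\sum_i\mathbb E_iN_i\le\frac1K+\sqrt{\frac{T\epsilon^2}{2K}}\le\frac12+\frac1{\sqrt{18}}<\frac34.$$
The regret under $\mathcal D_i$ is $\frac12T\Delta(1-\mathbb E_iN_i)$. For some $i$, this is at least $T\Delta/8\ge T\omega_\Lambda(\sqrt{K/T})/24$. □

## C PROOF OF THEOREM 2

By Theorem 1, it suffices to evaluate $\omega_\Lambda(\epsilon)$ for $\epsilon=\sqrt{K/T}\in(0,1]$.

**Proof of (i).** Let $\Lambda$ be finite. The identity function on $[0,1]$ is not in the span of $\{\tau_\lambda\}_{\lambda\in\Lambda}$. Otherwise, analyticity would extend the equality to $\mathbb R$, where one side is bounded and the other is not. The span is closed, so $\omega_\Lambda(\epsilon)\ge\inf_w\gamma(w)>0$.

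Let $\Lambda$ be infinite, and let $\mu$ be $0$-hidden. The function $G(\lambda)=\int\tau_\lambda\,d\mu$ is holomorphic in the strip $|\mathrm{Im}\,\lambda|<\pi/\eta$, and its zeros accumulate in $[0,1]$. Hence $G\equiv0$, and $\int z\,d\mu=2G'(0)/\eta=0$. Lemma 3 gives $\inf_w\gamma(w)=\omega_\Lambda(0)=0$. By (3.2), $\omega_\Lambda(\epsilon)\to0$ as $\epsilon\to0$.

**Proof of (ii).** Let $\Lambda=\{\lambda\}$ and $s=\eta\lambda/2$. The two measures
$$\frac{\tanh(s/2)}{2\tanh s}\,\delta_1-\frac12\delta_{1/2}\qquad\text{and}\qquad\min\{1,\epsilon/s\}\,\delta_1$$
are $\epsilon$-hidden. Their first moments are $\frac14\tanh^2(s/2)$ and $\min\{1,\epsilon/s\}$. Use the first if $s\ge\epsilon^{1/3}$ and the second otherwise. This gives $\omega_{\{\lambda\}}(\epsilon)\ge c\,\epsilon^{2/3}$ for an absolute $c>0$.

Conversely, the rule with the single weight $1/s$ has bias at most $s^2/3$. Taking $\lambda=\epsilon^{1/3}/\eta$ gives $\omega_{\{\lambda\}}(\epsilon)\le3\epsilon^{2/3}$.

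**Proof of (iii).** We show that $\omega:=\omega_{[\lambda_0,1]}(\epsilon)=\epsilon^{\alpha+o(1)}$. We apply the maximum principle once to a hidden measure and once to a rule. Take $h$ from Lemma 7, and fix $0<\rho<\min\{\alpha,1-\alpha\}$. Constants $C$ depend only on $\eta$, $\lambda_0$ and $\rho$.

*Upper bound on $\omega$.* Let $\mu$ attain the maximum in Lemma 3, and define
$$f(u)=\int\frac{\tanh(\pi z\sqrt u/2)}{\sqrt u}\,d\mu(z)=\frac4\pi\sum_{k\text{ odd}}\int\frac{z\,d\mu(z)}{k^2+uz^2}.$$
The series shows that $f$ is holomorphic off $E_0$. It also shows that $|f|\le C$ on the compact set $\{h\ge\rho\}$, uniformly in $\mu$. Moreover, $f(0)=\pi\omega/2$, and $|f|\le\epsilon/\sqrt{u_0}$ on $E_1$.

The function
$$\log|f|+\frac{h-\rho}{1-\rho}\log\frac1\epsilon$$
is subharmonic on $\{\rho<h<1\}$ and is at most $\log C$ on the boundary of this set. Evaluating it at $0$ gives
$$\omega\le C\epsilon^{(\alpha-\rho)/(1-\rho)}.\tag{C.1}$$

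*Lower bound on $\omega$.* Choose a rule with $\epsilon L+\gamma\le\omega+\epsilon$, and put $V=\omega+2\epsilon$. Then $\gamma\le V$ and $1+L\le V/\epsilon$. Let $t_k=\eta\lambda_k/\pi$, so that $t_k^2\in E_1$. The error of the rule is
$$e(z)=z-\sum_kw_k\tanh(\pi t_kz/2),$$
and it satisfies $|e(z)|\le\min\{V,\,CVz/\epsilon\}$ on $[0,1]$. By Lemma 5,
$$\tilde e(z):=\frac2\pi z-\sum_kw_k\psi(t_kz)=\frac\pi4\sum_{j\text{ odd}}\frac{\mathsf m(j)}j\,e(z/j).$$
Splitting the last sum at $j=1/\epsilon$ gives $|\tilde e|\le CV\log(e/\epsilon)$ on $[0,1]$.

Now consider the rational function
$$\chi(u)=\frac1{u-u_0}\Big(\frac2\pi-\sum_k\frac{w_kt_ku}{u-t_k^2}\Big).$$
Its poles lie in $E_1$, it vanishes at infinity, and $|\chi(0)|=2/(\pi u_0)$. For $u=-1/z^2$ with $0<z\le1$,
$$|\chi(u)|=\frac{|\tilde e(z)|}{z\,|u-u_0|}\le|\tilde e(z)|.$$
Thus $|\chi|\le CV\log(e/\epsilon)$ on $E_0$. On the compact set $\{h=1-\rho\}$, which avoids $E_1$ and $\infty$, we have $|\chi|\le C(1+L)\le CV/\epsilon$.

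The function
$$\log|\chi|-\frac h{1-\rho}\log\frac1\epsilon$$
is subharmonic on $\{0<h<1-\rho\}$. It is at most $\log(CV\log(e/\epsilon))$ on the boundary of this set in the sphere. Evaluating it at $0$ gives
$$\omega+2\epsilon\ge\frac{\epsilon^{\alpha/(1-\rho)}}{C\log(e/\epsilon)}.\tag{C.2}$$
Since $\alpha/(1-\rho)<1$, the term $2\epsilon$ is negligible as $\epsilon\to0$. As $\rho$ can be arbitrarily small, (C.1) and (C.2) give $\log\omega/\log\epsilon\to\alpha$.

**Proof of (iv).** Apply Lemma 6, and apply Lemma 4 with $n=\lceil\log_2(2/\epsilon)\rceil\le2\log(e/\epsilon)$. Together they give
$$\tfrac1{17}\,\epsilon\log(e/\epsilon)\le\omega_{(0,1]}(\epsilon)\le2n(\epsilon+2^{-n})\le6\,\epsilon\log(e/\epsilon).$$
Here $\log(e/\epsilon)=1+\frac12\log(T/K)$. The claims about Algorithm 1 and arbitrary lotteries follow from Appendix B. □

## D PROOF OF THEOREM 3

Let $\mathrm{gap}_t$ be the suboptimality of $\pi^t$ at the prompt $x_t$. Since $x_t$ is independent of the past,
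$$\mathrm{Reg}_\beta(T)=\underbrace{\mathbb E\sum_t\mathrm{gap}_t\,\mathbb I(R^*\in\mathcal R_t)}_{I_1}+\underbrace{\mathbb E\sum_t\mathrm{gap}_t\,\mathbb I(R^*\notin\mathcal R_t)}_{I_2}.$$
The objective is concave in the policy, so Lemma 8 gives
$$\mathrm{gap}_t\le\tfrac12\big(W_{x_t}(R_t,R^*)+W_{x_t}(R_t',R^*)\big)\le2.\tag{D.1}$$
With Lemma 9, this shows that $I_2\le2$.

For $I_1$, let $D_t=\Delta_{R_t}-\Delta_{R_t'}$. Let $v_t$ be the expectation of $D_t(\zeta_t)^2$ given the past and $x_t$. On the event of Lemma 9, we have $\sum_{s<t}D_t(\zeta_s)^2\le16\iota$. Since also $D_t^2\le4\le1+16\iota$,
$$\sum_tD_t(\zeta_t)^2\le(1+16\iota)\sum_t\min\Big\{1,\frac{D_t(\zeta_t)^2}{1+\sum_{s<t}D_t(\zeta_s)^2}\Big\}\le17\iota d,$$
where the last step uses (4.2). Off that event, the sum is at most $4T$. Hence $\mathbb E\sum_tv_t\le\Gamma$, and
$$I_1\overset{(a)}\le\mathbb E\sum_tW_{x_t}(R_t,R_t')\overset{(b)}\le\mathbb E\sum_t\min\{\sqrt{2v_t},\,v_t/\beta\}\overset{(c)}\le\min\{\sqrt{2T\Gamma},\,\Gamma/\beta\},$$
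where (a) uses (D.1) and the fact that $(R_t,R'_t)$ maximizes the nonnegative function $W_{x_t}$ on $\mathcal R_t^2$, (b) is Lemma 8, and (c) is Cauchy–Schwarz. Adding the bounds on $I_1$ and $I_2$ proves the theorem. □

## E PROOF OF PROPOSITION 1

The leader's memory bit starts in the position *on*. When it is *off*, she follows $\pi^0$ and ignores the user's choices. When it is on at step $h$, she draws $a\sim\pi_h(\cdot|s_h)$, $a^0\sim\pi_h^0(\cdot|s_h)$ and an index $k$ from the rule $w^{(n)}$, and displays all three. After the user chooses $b_h$, she tosses an independent coin.

- With probability $1-\frac1{2H}$, she plays $a$ and leaves the bit on.
- With probability $\frac1{2H}$, she plays the lottery that $b_h$ selects in the comparison of $(a,a^0)$ at stake $\lambda_k$, and turns the bit off.

In the first case, neither the action nor the continuation depends on $b_h$. In the second, later choices have no effect, so the user's entropy bonus is a constant. Let $Q^0_{r,h}$ be the action value of $\pi^0$ under the user's own reward $r$. His values for $b_h=+1$ and $b_h=-1$ therefore differ by $\lambda_kz_h$, where
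$$z_h=\frac{Q^0_{r,h}(s_h,a)-Q^0_{r,h}(s_h,a^0)}{2H}\in[-1,1].$$
Let $Z_h=2n\,\mathrm{sgn}(w_k)\,b_h$ and $Y_h=2HZ_h$. By Lemma 4, the mean of $Y_h$ given $(r,s_h,a,a^0)$ is within $4Hn2^{-n}$ of $2Hz_h$.

The bit stays on throughout with probability $(1-\frac1{2H})^H\ge\frac12$, and this event depends only on the coins. On this event, the trajectory follows $\pi$ and is independent of $r$. Given $(r,s_h,a_h)$, the rest of the trajectory is independent of the step-$h$ variables $(a^0,k,b_h)$. Since $Q^0_{r,h}$ is linear in $r$, averaging $2Hz_h$ over $a^0$ and $r$ gives $A_h^0(s_h,a_h)$. □
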